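\documentclass[10pt,a4paper]{article}

\usepackage[margin=.825in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\res}{res}


\begin{document}

\title{Receding horizon control of fully actuated nondegenerate diffusions:\\ when is a longer horizon never worse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask for which plants the long-run average cost of stochastic receding horizon control can never be increased by lengthening the horizon. The question is settled for smooth, fully actuated, control-affine diffusions with uniformly nondegenerate noise, a quadratic control penalty, and smooth state costs of quadratic growth. The average cost is nonincreasing in the horizon, for all running and terminal costs, if and only if the noise satisfies the matching condition of path integral control and the uncontrolled diffusion is reversible. For such plants the stabilising horizons form a half-line, and the area under the optimality gap is given by an exact formula. For every other plant in the class with at least three states, the gap can have any shape: each positive continuous function on a bounded interval of horizons is a uniform limit of rescaled optimality gaps. The same is true with two states when the matching condition fails.
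\end{abstract}

\section{Introduction}

A receding horizon controller repeatedly solves an optimal control problem over the next $T$ units of time and applies only the initial control value \cite{mayne}. A longer horizon costs more computation, and it is chosen in the hope of a better closed loop.

Bertoli and Bishop \cite{bb} study the stability of receding horizon control (RHC) for nonlinear diffusions. To compute the controller from the Feynman--Kac formula, they assume that the noise covariance is matched to the control weight. They leave performance aside, and suggest the path-wise running cost as a quantity to examine. Let $J(T)$ be the long-run average of this cost under the exact receding horizon controller, and let $J_*$ be the best average cost attainable by feedback. We ask whether the matching condition, which is adopted for computational reasons, has any bearing on whether $J(T)$ improves with $T$.

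Our results concern fully actuated plants with uniformly nondegenerate noise, a quadratic control penalty and smooth state costs of quadratic growth. They are as follows.

\begin{description}[labelindent=0.5\parindent, leftmargin=2.5\parindent]
\item[\ 1] If the plant is matched and its uncontrolled motion is reversible, then $J$ is nonincreasing for all running and terminal costs. The stabilising horizons form a nonempty half-line, and the integral of $J(T)-J_*$ is an explicit distance between two invariant laws (Theorem \ref{thm:rev}).

\item[2a] Fix any other plant with at least three states, or any unmatched plant with two. By choice of the state costs alone, a multiple of $J(T)-J_*$ can be made to follow any positive continuous curve, to any accuracy, over any bounded interval of horizons (Theorem \ref{thm:any}).

\item[2b] In every dimension, matching and reversibility together are necessary and sufficient for $J$ to be nonincreasing for all state costs (Theorem \ref{thm:iff}).
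\end{description}

In deterministic RHC, the closed-loop cost is usually bounded in terms of the horizon; see \cite{grune}. Di Palma and Magni \cite{dipalma} showed by an example that the cost itself need not decrease, and even stability can be lost when the horizon grows \cite[Section 6.1.1]{kohler}. These examples are the closest precedents for 2a and 2b. They exhibit particular plants on which monotonicity fails. Here the plant is given, and we decide whether monotonicity can fail on it.

For stochastic systems, stability in continuous time is treated in \cite{wei,bb,lu}. Average costs are bounded in \cite{chatterjee} under a drift condition on the terminal cost, and are computed for linear plants in \cite{qiu}. Monotonicity of the predicted cost, which differs from the realised cost, is examined in \cite{trodden}. The stability and near-optimality of long rolling horizons in ergodic control are discussed in \cite{arapostathis}. We know of no earlier characterisation of the plants on which the realised cost is monotone.

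The matching condition is that of Kappen \cite{kappen}, and it permits the logarithmic transformation of \cite{fs}. For gradient drifts, the resulting link between control and Schr\"odinger operators is well established \cite{holland,bierkens}, and Claeys et al.\ \cite{claeys} use the eigenfunction expansion to compute long-horizon controls. Theorem \ref{thm:rev} combines this link with the familiar decrease of a Rayleigh quotient along a symmetric semigroup.

The main work lies in the converse. We design costs that hold the closed loop near a curve and maintain a stationary current along it. Confinement by a large drift is a classical device \cite{katzenberger}, and the generation of a current by a nonuniform temperature goes back to B\"uttiker \cite{buttiker}. The form of Theorem \ref{thm:any} is modelled on a theorem about GMRES convergence curves \cite{greenbaum}, although the proofs are unrelated.

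Section 2 defines the model and the cost. Section 3 treats matched reversible plants, and Section 4 treats all the others. Section 5 records the limits of the results. One technical lemma is proved in the appendix.

\section{Stochastic Receding Horizon Control and its Long-Run Cost}

Let $W$ be a standard Wiener process in $\R^d$, and consider the It\^o equation
\begin{equation}\label{sde}
dX_t=f(X_t)\,dt+h(X_t)u_t\,dt+g(X_t)\,dW_t,\qquad X_t\in\Rn,\quad u_t\in\R^m .
\end{equation}
Fix a positive definite control weight $R$. We call $(f,g,h,R)$ the \emph{plant}, and put
$$
a=gg^\top,\qquad D=hR^{-1}h^\top,\qquad L=f\cdot\nabla+\tfrac12\tr(a\nabla^2).
$$
For a positive definite matrix $Q$ we write $|\xi|_Q^2=\xi^\top Q\xi$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $f,g,h$ are smooth. The first derivatives of $f$ are bounded, and $g,h$ are bounded together with their first and second derivatives. The matrices $a$ and $D$ are uniformly positive definite.
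\end{assumption}

A \emph{cost pair} consists of smooth functions $\ell,\phi$ that lie between $c_1|x|^2$ and $c_2(1+|x|^2)$ for some $c_1,c_2>0$. This is the growth condition of \cite{bb} with exponent two. We do not require the costs to vanish at the origin. The value function for the horizon $T\geq0$ is
$$
v_T(x)=\inf_u\ \E_x\Big[\phi(X_T)+\int_0^T\big(\ell(X_t)+\tfrac12|u_t|_R^2\big)dt\Big],
$$
where $u$ is progressively measurable and $\E\int_0^T|u_t|^2dt<\infty$. The Hamilton--Jacobi--Bellman equation is
\begin{equation}\label{hjb}
\partial_Tv=Lv-\tfrac12|\nabla v|_D^2+\ell,\qquad v_0=\phi .
\end{equation}
Call the cost pair \emph{regular} if (\ref{hjb}) has a smooth nonnegative solution of at most quadratic growth in $x$, locally uniformly in $T$. Such a solution is the value function, by the usual verification argument.\footnote{Apply It\^o's formula up to the exit time from a large ball. Every admissible control has $\E\sup_{t\leq T}|X_t|^2<\infty$, so its cost is at least $v_T(x)$. Along the minimising feedback, nonnegativity of $v$ bounds the expected control energy. This excludes explosion, and Fatou's lemma gives the opposite inequality.} Regularity will be proved for every cost pair that we use. The receding horizon feedback is then
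$$
u^T(x)=-R^{-1}h(x)^\top\nabla v_T(x).
$$

A smooth feedback $u$ is \emph{stabilising} if its closed loop is nonexplosive and positive recurrent. The closed loop then has a unique invariant law $\mu$, with a positive density, and we set
$$
J[u]=\int\big(\ell+\tfrac12|u|_R^2\big)\,d\mu .
$$
By the ergodic theorem \cite[Chapter 4]{khasminskii}, this is the time average of the running cost along almost every path. If $u$ is not stabilising we set $J[u]=\infty$. Define
$$
J(T)=J[u^T],\qquad J_*=\inf_uJ[u].
$$
If $\A$ is the generator of a stabilised closed loop, then It\^o's formula for the stationary process gives
\begin{equation}\label{inv}
\int\A\varphi\,d\mu=0\qquad\text{for smooth $\varphi$ with }\varphi,\ \A\varphi,\ |\nabla\varphi|^2\in L^1(\mu).
\end{equation}

Two properties of the plant will matter.
\begin{itemize}
\item The plant is \emph{matched} if $a=\gamma D$ for a constant $\gamma>0$. This is Assumption 5 of \cite{bb}.
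\item The plant is \emph{reversible} if $L=\frac12e^{2U}\dv(e^{-2U}a\nabla\,\cdot\,)$ for a smooth function $U$; equivalently, $f=\frac12\dv a-a\nabla U$.
\end{itemize}
We do not require $e^{-2U}$ to be integrable, so a reversible plant may be unstable. When $a=I$, reversibility says that $f$ is a gradient. Every plant with $n=1$ is reversible.

\section{Stability and Performance for Matched Reversible Plants}

Suppose that the plant is matched, and let $Y$ be the uncontrolled process. The function
$$
\psi_T(x)=\E_x\exp\Big(-\frac1\gamma\phi(Y_T)-\frac1\gamma\int_0^T\ell(Y_t)\,dt\Big)
$$
is smooth, takes values in $(0,1]$, and solves $\partial_T\psi=L\psi-\ell\psi/\gamma$. Hence $v=-\gamma\log\psi$ solves (\ref{hjb}), and Jensen's inequality shows that it grows at most quadratically. Every cost pair is therefore regular.

The next theorem needs no compatibility condition between $\ell$ and $\phi$. In particular, it does not use the hypothesis $\partial_Tv_T\leq0$ of \cite[Assumption 2]{bb}.

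\begin{theorem}\label{thm:rev}
Let the plant satisfy Assumption \ref{ass} and be matched and reversible. Let $(\ell,\phi)$ be any cost pair, and put $Z(T)=\int\psi_T^2e^{-2U}dx$.
\begin{enumerate}[label=(\roman*)]
\item The feedback $u^T$ is stabilising if and only if $Z(T)<\infty$, and its invariant density is then $\mu_T=\psi_T^2e^{-2U}/Z(T)$. The stabilising horizons form a half-line with a finite left endpoint $T_c$.
\item The function $J:[0,\infty)\to[0,\infty]$ is nonincreasing. For $T>T_c$ it is finite, with
$$
J(T)=-\frac\gamma2\frac{d}{dT}\log Z(T),\qquad J'(T)=-\frac2\gamma\var_{\mu_T}(\partial_Tv_T).
$$
\item As $T\to\infty$, $J(T)\to J_*$ exponentially fast, and $\mu_T$ converges in $L^1$ to a density $\mu_*$. For every stabilising horizon $S$,
\begin{equation}\label{area}
\int_S^\infty\big(J(T)-J_*\big)\,dT=-\gamma\log\int\sqrt{\mu_S\,\mu_*}\,dx .
\end{equation}
\end{enumerate}
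\end{theorem}

By monotonicity, $J(T)-J_*$ is at most the right side of (\ref{area}) divided by $T-S$. This bound involves no spectral gap.

\begin{proof}
The closed-loop generator is $L+(a\nabla\log\psi_T)\cdot\nabla$, which is symmetric with respect to $\psi_T^2e^{-2U}dx$. Suppose $Z(T)<\infty$. Standard cutoff functions $\chi(x/N)$ tend to $1$, and their Dirichlet energy is $O(N^{-2})$ because $a$ is bounded. The closed loop is thus recurrent and conservative \cite[Section 1.6]{fot}. Its symmetrising measure is finite and invariant, so it is positive recurrent. Conversely, a recurrent nondegenerate diffusion has only one $\sigma$-finite invariant measure up to scale. Positive recurrence therefore forces $Z(T)<\infty$.

Let $H$ be the self-adjoint realisation of $-L+\ell/\gamma$ in $L^2(e^{-2U}dx)$ with quadratic form
$$
\mathcal Q(\psi)=\int\big(\tfrac12|\nabla\psi|_a^2+\ell\psi^2/\gamma\big)e^{-2U}dx .
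$$
Its form domain consists of all square-integrable $\psi\in H^1_{\rm loc}$ with $\mathcal Q(\psi)<\infty$; cutting off and mollifying shows that $C_c^\infty$ is a core. The Feynman--Kac semigroup acts on this $L^2$ space as $e^{-tH}$ \cite[Section 6.1]{fot}. If $Z(S)<\infty$, then $\psi_{S+t}=e^{-tH}\psi_S$, so all longer horizons are stabilising.

We next find one stabilising horizon. Since $a\nabla U=\frac12\dv a-f$, the gradient of $U$ grows at most linearly and $\dv(a\nabla U)$ is bounded. Put $\Xi=U-\epsilon|x|^2$. Uniformly in $\epsilon,\theta\in[0,1]$, we have $|\Xi|\leq C_1(1+|x|^2)$ and
$$
e^{-\theta\Xi}Le^{\theta\Xi}=\tfrac\theta2\dv(a\nabla U)+\big(\tfrac12\theta^2-\theta\big)|\nabla U|_a^2+O\big(\epsilon(1+|x|^2)\big)\leq C_1+C_1\epsilon|x|^2 .
$$
Choose $\epsilon>0$ and $T_1$ with $C_1(\epsilon+1/T_1)\leq c_1/\gamma$. For large $C_2$, the function $\bar\psi_t=\exp(t\,\Xi/T_1+C_2t)$ satisfies $\partial_t\bar\psi\geq L\bar\psi-\ell\bar\psi/\gamma$ on $[0,T_1]$. Thus $\bar\psi_{T_1-t}(Y_t)\exp(-\gamma^{-1}\int_0^t\ell(Y_r)dr)$ is a nonnegative local supermartingale. As $\bar\psi_0=1\geq\psi_0$, it follows that $\psi_{T_1}\leq\bar\psi_{T_1}$. Hence $\psi_{T_1}^2e^{-2U}\leq Ce^{-2\epsilon|x|^2}$, which proves (i).

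Matching gives $\frac12|u^T|_R^2=\frac\gamma2|\nabla\psi_T|_a^2/\psi_T^2$. For every stabilising horizon the cost is therefore a Rayleigh quotient,
$$
J(T)=\gamma\,\mathcal Q(\psi_T)/Z(T).
$$
By Rellich's theorem and the growth of $\ell$, the operator $H$ has compact resolvent. Its semigroup improves positivity. Its eigenvalues thus satisfy $\lambda_0<\lambda_1\leq\cdots$, and the normalised ground state $\psi_*$ is positive. Let $S$ be stabilising, and let $q_i$ be the coefficients of $\psi_S$ in an orthonormal eigenbasis, so that $q_0>0$. For $t\geq0$,
\begin{equation}\label{spec}
Z(S+t)=\sum_iq_i^2e^{-2\lambda_it},\qquad J(S+t)=\frac{\gamma}{Z(S+t)}\sum_i\lambda_iq_i^2e^{-2\lambda_it}.
\end{equation}
For $t>0$ this gives the first formula in (ii). It also shows that $J'(S+t)$ is $-2\gamma$ times the variance of the $\lambda_i$ under the weights $q_i^2e^{-2\lambda_it}/Z(S+t)$. This is the second formula, because $\partial_Tv_T=\gamma H\psi_T/\psi_T$. Monotone convergence gives $J(S+t)\to J(S)$ as $t\downarrow0$. Since $J=\infty$ outside the stabilising half-line, (ii) follows.

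From (\ref{spec}) we get $J(T)=\gamma\lambda_0+O(e^{-2(\lambda_1-\lambda_0)T})$. Also $\psi_T/\sqrt{Z(T)}\to\psi_*$ in $L^2$, so $\mu_T\to\mu_*:=\psi_*^2e^{-2U}$ in $L^1$. Integrating the first formula in (ii),
$$
\int_S^\infty\big(J(T)-\gamma\lambda_0\big)dT=\frac\gamma2\log\frac{Z(S)}{q_0^2}=-\gamma\log\int\sqrt{\mu_S\,\mu_*}\,dx .
$$

It remains to show that $J[u]\geq\gamma\lambda_0$ for any feedback $u$ of finite cost. Its invariant law $\mu$ has a finite second moment. Using $u$ in the problem with integer horizon $N$ gives $\int v_N\,d\mu\leq NJ[u]+\int\phi\,d\mu$. For $\lambda<\lambda_0$, the series $\sum_{N>S}e^{2\lambda N}\psi_N^2$ is integrable against $e^{-2U}dx$, and so is finite almost everywhere. Hence $\liminf_N v_N/N\geq\gamma\lambda_0$ almost everywhere, and Fatou's lemma gives the claim.
\end{proof}

Without reversibility even part (i) can fail, as in the deterministic examples cited above. Take $n=2$, $g=h=R=I$ and
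$$
f(x)=Ax,\qquad A=\begin{pmatrix}1/10&4\\-1/4&1/10\end{pmatrix},\qquad \ell=\tfrac\epsilon2|x|^2,\qquad \phi=\tfrac12(\epsilon x_1^2+x_2^2).
$$
Then $u^T=-\Pi_Tx$, where $\Pi_T$ solves a Riccati equation. For small $\epsilon$ the matrix $A-\Pi_0$ has negative trace and positive determinant, so all short horizons stabilise. Comparison with zero control gives $\Pi_T\leq e^{A^\top T}\Pi_0e^{AT}+O(\epsilon)$. Therefore $\tr\Pi_{\pi/2}\leq e^{\pi/10}/16+O(\epsilon)<1/5=\tr A$, and the horizon $\pi/2$ does not stabilise.

\section{Loss of Monotonicity for All Other Plants}

The plant is now arbitrary, subject to Assumption \ref{ass}. We first express the optimality gap through a linear semigroup. We then show that the state costs can make this semigroup imitate a diffusion on a closed curve, where explicit calculations are possible.

\subsection{Small Errors in the Terminal Cost}

Fix $M$ so large that $V=M|x|^2$ satisfies, for all large $|x|$,
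\begin{equation}\label{conf}
x\cdot(f-D\nabla V)\leq-2|x|^2,\qquad \tfrac12|\nabla V|_D^2-LV\geq|x|^2 .
\end{equation}
Call a smooth function $V$ \emph{confining} if it equals $M|x|^2$ outside a compact set. There is no restriction inside that set. By (\ref{conf}), the generator
$$
\A=L-(D\nabla V)\cdot\nabla
$$
has a unique invariant law $\mu$, with moments of all orders. Write $P_t$ for its semigroup and $\|\cdot\|$ for the norm of $L^2(\mu)$, and put
$$
\En(k,l)=\int\nabla k^\top D\,\nabla l\,d\mu,\qquad \En(k)=\En(k,k).
$$

\begin{lemma}\label{lem:lin}
Let $V$ be confining and $k\in C_c^\infty(\Rn)$. For sufficiently large constants $\lambda,c_0$ and all $\eta\in(0,1]$,
$$
\ell=\lambda-LV+\tfrac12|\nabla V|_D^2,\qquad \phi=c_0+V+\eta k
$$
is a regular cost pair with $J_*=\lambda$. Uniformly on bounded sets of horizons,
$$
\lim_{\eta\to0}\ \frac{2}{\eta^2}\big(J(T)-J_*\big)=\En(P_Tk).
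$$
The limit is continuous in $T$. Moreover, $P_Tk$ is smooth on $[0,\infty)\times\Rn$ and $|\nabla P_Tk(x)|\leq C(1+|x|)$.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

We will compare $P_tk$ with approximate solutions. Fix $T_0>0$. For a smooth, compactly supported function $w$ on $[0,T_0]\times\Rn$, define its residual by
$$
e=\partial_tw-\A w,\qquad \res(w)=\sup_{t\leq T_0}\max\big\{\|e_t\|,\|\partial_te_t\|\big\}.
$$
Choose $\kappa$ with $D\leq\kappa a$, and put $C_0=\sqrt{2\kappa T_0(2+T_0)}$. It is essential below that $C_0$ does not depend on $V$.

\begin{lemma}\label{lem:res}
For every confining $V$ and every $t\in[0,T_0]$, we have $\En(w_t-P_tw_0)^{1/2}\leq C_0\res(w)$.
\end{lemma}

\begin{proof}
Put $r_t=w_t-P_tw_0$. Duhamel's formula gives $r_t=\int_0^tP_\tau e_{t-\tau}\,d\tau$, and so
$$
\A r_t=\partial_tr_t-e_t=P_te_0-e_t+\int_0^tP_\tau(\partial_te)_{t-\tau}\,d\tau .
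$$
Since $P_\tau$ contracts $L^2(\mu)$, we obtain $\|r_t\|\leq T_0\res(w)$ and $\|\A r_t\|\leq(2+T_0)\res(w)$. Both $r_t$ and $\A r_t$ are bounded, and $\nabla r_t$ grows at most linearly by Lemma \ref{lem:lin}. Applying (\ref{inv}) to $r_t^2$ yields
\[
\En(r_t)\leq\kappa\int|\nabla r_t|_a^2\,d\mu=-2\kappa\int r_t\,\A r_t\,d\mu\leq C_0^2\res(w)^2 .\qedhere
\]
\end{proof}

\subsection{Confinement to a Closed Curve}

Let $n\geq2$, and give $\Rn$ the Riemannian metric $D^{-1}$. In this metric the gradient of $\varphi$ is $D\nabla\varphi$. A \emph{loop} $\Gamma$ is a smooth, oriented, embedded closed curve, parametrised by arclength $s$. Primes on functions along $\Gamma$ denote derivatives in $s$.

Let $\Psi$ be half the squared distance to $\Gamma$. For some $r_0>0$, both $\Psi$ and the nearest-point projection onto $\Gamma$ are smooth near the compact set $\{\Psi\leq2r_0\}$. Use the projection to extend the circle-valued coordinate $s$ to this set. Then $s$ is constant along geodesics normal to $\Gamma$, and $D\nabla\Psi$ is tangent to these geodesics. Consequently
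\begin{equation}\label{fermi}
\nabla s^\top D\nabla\Psi=0,\qquad |\nabla\Psi|_D^2=2\Psi,\qquad\text{and}\qquad D\nabla s=\Gamma'\ \text{ on }\Gamma .
\end{equation}
The diffusivity and the drift of the plant along $\Gamma$ are the functions
$$
\alpha=|\nabla s|_a^2\,\big|_\Gamma,\qquad \beta=Ls\,\big|_\Gamma .
$$

\begin{lemma}\label{lem:geo}
(i) We have $\alpha=\Theta(\Gamma,\Gamma')$, where $\Theta(x,y)=|D(x)^{-1}y|_{a(x)}^2/|y|_{D(x)^{-1}}^2$ for $y\neq0$. The function $\Theta$ is constant if and only if the plant is matched.

(ii) If the plant is matched, then $\alpha=\gamma$ and there is a smooth one-form $\omega$ with $\oint\beta\,ds=\oint_\Gamma\omega$ for every loop. If in addition the plant is not reversible, this integral is positive for some loop.
\end{lemma}

\begin{proof}
Part (i) follows from the last identity in (\ref{fermi}).

For (ii), write $L=\frac\gamma2\Delta+(D\omega)\cdot\nabla$, where $\Delta$ is the Laplace--Beltrami operator of the metric. On $\Gamma$, the Hessian of $s$ vanishes as a quadratic form on normal vectors, because $s$ is constant along normal geodesics. On the unit tangent it equals $-\langle\Gamma',\nabla_{\Gamma'}\Gamma'\rangle=0$. Hence $\Delta s=0$ on $\Gamma$, and $\beta=\omega\cdot\Gamma'$.

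The plant is reversible exactly when $\omega=\gamma\nabla(\frac14\log\det D-U)$ for some $U$, that is, when $\omega$ is exact. On $\Rn$ a form that is not exact is not closed. Stokes' theorem then gives a small circle with nonzero integral, which we orient suitably.
\end{proof}

Given a smooth positive function $p$ on $\Gamma$ and a real number $j$, define
\begin{equation}\label{loop}
b=\frac{\alpha}{p}\Big(j+\frac{p'}{2}\Big),\qquad \G=\tfrac12\alpha\,\partial_s^2+b\,\partial_s,\qquad d\nu=\frac p\alpha\,ds .
\end{equation}
Since $\int\G\varphi\,d\nu=j\oint\varphi'ds=0$, the measure $\nu$ is invariant for $\G$, and $j$ is its stationary current. We do not normalise $\nu$. Put $\En_\Gamma(k,l)=\int k'l'\,d\nu$. For functions on $[0,T_0]\times\Gamma$, define $\res_\Gamma$ as before, with $\G$ and $\nu$ in place of $\A$ and $\mu$.

The next result shows that the state costs can reproduce this diffusion, provided that a single scalar equation holds.

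\begin{proposition}\label{prop}
Suppose that
\begin{equation}\label{balance}
\oint b\,ds=\oint\beta\,ds .
\end{equation}
For every smooth $w$ on $[0,T_0]\times\Gamma$ and every $\delta>0$, there are a regular cost pair and a constant $c>0$ such that
$$
\Big|\sqrt{c\,(J(T)-J_*)}-\En_\Gamma(w_T)^{1/2}\Big|\leq C_0\res_\Gamma(w)+\delta\qquad\text{for all }T\in[0,T_0].
$$
\end{proposition}

\begin{proof}
By (\ref{balance}) there is a smooth function $V_0$ on $\Gamma$ with $V_0'=\beta-b$. For $\epsilon>0$, let $V_\epsilon$ be a confining function equal to $V_0(s)+\Psi/\epsilon$ on $\{\Psi\leq2r_0\}$. Denote its generator and invariant law by $\A_\epsilon$ and $\mu_\epsilon$. On that set,
$$
\A_\epsilon=\B-\epsilon^{-1}(D\nabla\Psi)\cdot\nabla,\qquad \B:=L-V_0'(s)(D\nabla s)\cdot\nabla .
$$
Let $\bar\mu_\epsilon$ be $\mu_\epsilon$ conditioned on the tube $\N=\{\Psi\leq r_0\}$. We will need no information about $\mu_\epsilon$ outside $\N$.

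We first show that
\begin{equation}\label{conc}
\bar\mu_\epsilon\{\Psi\geq r\}=O(\epsilon^3)\qquad\text{for each }r\in(0,r_0).
\end{equation}
Let $0<r_1<r_2<r_0$. Choose a smooth nondecreasing function $\theta$ such that $\theta'=0$ outside $[r_1,3r_0/2]$, $\theta'=1$ on $[r_2,r_0]$, and $\theta''\leq0$ on $[r_2,\infty)$. By (\ref{fermi}), for small $\epsilon$,
$$
\A_\epsilon\theta(\Psi)=\theta'(\Psi)\Big(\B\Psi-\frac{2\Psi}{\epsilon}\Big)+\tfrac12\theta''(\Psi)|\nabla\Psi|_a^2
\leq-\frac{r_1}{\epsilon}\mathbf 1_{\{r_2\leq\Psi\leq r_0\}}+C\,\mathbf 1_{\{r_1\leq\Psi\leq r_2\}},
$$
with $C$ independent of $\epsilon$. Now (\ref{inv}) gives $\bar\mu_\epsilon\{\Psi\geq r_2\}\leq(C\epsilon/r_1)\,\bar\mu_\epsilon\{\Psi\geq r_1\}$. Three applications of this inequality prove (\ref{conc}).

Next we identify the limit of $\bar\mu_\epsilon$. Fix a smooth $\zeta$ that equals $1$ on $[0,r_0/2]$ and $0$ on $[3r_0/4,\infty)$. Lift each smooth $\varphi$ on $\Gamma$ to $\hat\varphi=\zeta(\Psi)\varphi(s)\in C_c^\infty(\Rn)$. By (\ref{fermi}), the function $\A_\epsilon\hat\varphi-\B\hat\varphi$ is $O(1/\epsilon)$ and is supported in $\{r_0/2\leq\Psi\leq r_0\}$. Hence (\ref{conc}) implies
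\begin{equation}\label{lift}
\int(\A_\epsilon\hat\varphi-\B\hat\varphi)^2\,d\bar\mu_\epsilon\leq C\epsilon\,\sup\varphi^2 .
\end{equation}
On $\Gamma$ we have $\B\hat\varphi=\G\varphi$ and $|\nabla\hat\varphi|_D^2=(\varphi')^2$. Any weak limit point of $\bar\mu_\epsilon$ is carried by $\Gamma$, by (\ref{conc}). It annihilates every $\G\varphi$, by (\ref{inv}) and (\ref{lift}). An elliptic generator on a circle has only one probability measure with this property. Therefore $\bar\mu_\epsilon\to\nu/\nu(\Gamma)$ weakly.

Put $c_\epsilon=\nu(\Gamma)/\mu_\epsilon(\N)$, and compute $\En$ and $\res$ using $V_\epsilon$. Weak convergence is uniform on compact families of continuous functions on $\N$. Together with (\ref{lift}), applied to $w_t$ and $\partial_tw_t$, this gives
$$
\sup_{t\leq T_0}\big|c_\epsilon\En(\hat w_t)-\En_\Gamma(w_t)\big|\to0,\qquad c_\epsilon^{1/2}\res(\hat w)\to\res_\Gamma(w).
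$$
By Lemma \ref{lem:res} we can fix $\epsilon$ so that $(c_\epsilon\En(P_T\hat w_0))^{1/2}$ is within $C_0\res_\Gamma(w)+\delta/2$ of $\En_\Gamma(w_T)^{1/2}$ for all $T\leq T_0$. Finally, apply Lemma \ref{lem:lin} with $V=V_\epsilon$, $k=\hat w_0$ and small $\eta$, and take $c=2c_\epsilon/\eta^2$.
\end{proof}

\subsection{Arbitrary Performance Curves}

When the current is strong, $\G$ essentially transports an error in the terminal cost backwards along the loop. The gradient of the error is stretched or compressed according to the local speed. We are free to choose that speed, and so we can prescribe the gap at each horizon.

\begin{theorem}\label{thm:any}
Let the plant satisfy Assumption \ref{ass}. Suppose either that $n\geq2$ and the plant is not matched, or that $n\geq3$ and the plant is not reversible. For every $T_0>0$, every continuous $F:[0,T_0]\to(0,\infty)$ and every $\delta>0$, there are a regular cost pair and a constant $c>0$ such that every horizon in $[0,T_0]$ is stabilising and
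$$
\sup_{0\leq T\leq T_0}\big|c\,(J(T)-J_*)-F(T)\big|<\delta .
$$
In particular, for any prescribed horizons $S<T$, the ratio $(J(T)-J_*)/(J(S)-J_*)$ takes arbitrarily large finite values as the cost pair varies.
\end{theorem}

\begin{proof}
By approximation we may assume that $F$ is smooth and positive on $\R$. We take $j=1$, construct $p$ and $w$ on a long segment, and then complete the segment to a loop that satisfies (\ref{balance}).

\emph{Step 1: the segment.} The map $\tau\mapsto\int_{-T_0-1}^{\tau}F(-r)^{-1/2}dr$ is a diffeomorphism of $[-T_0-1,1]$ onto an interval $[0,\Lambda]$. Let $\tau_1$ be its inverse. For large $K$, let $I_K$ be a Euclidean straight segment whose length in the metric $D^{-1}$ is $K\Lambda$. On $I_K$ set
$$
\tau(s)=\tau_1(s/K),\qquad b(s)=\frac1{\tau'(s)}=K\,F(-\tau(s))^{-1/2}.
$$
Thus $b$ is bounded above and below by positive multiples of $K$, while $b'=O(1)$ and $\tau''=O(K^{-2})$. By Lemma \ref{lem:geo}(i) and Assumption \ref{ass}, the functions $\alpha$, $1/\alpha$ and $\alpha'$ are bounded on $I_K$ independently of $K$.

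The first relation in (\ref{loop}) is the linear equation $p'=2(bp/\alpha-1)$. Solve it on $I_K$ with $p=\alpha/b$ at the right endpoint. Variation of constants gives
$$
p(s)-\frac{\alpha(s)}{b(s)}=\int_s^{K\Lambda}\exp\Big(-\int_s^{r}\frac{2b}{\alpha}\Big)\Big(\frac\alpha b\Big)'(r)\,dr=O(K^{-2}).
$$
For large $K$, then, $p$ is positive and $d\nu=(1+O(K^{-1}))\,d\tau$ on $I_K$.

Choose $\chi\in C_c^\infty(-1,1)$ with $\int\dot\chi^2=1$, where the dot denotes the derivative, and set
$$
w_t(s)=K\chi\big(t+\tau(s)\big),\qquad 0\leq t\leq T_0 .
$$
This function vanishes near the ends of $I_K$, so it extends by zero to any loop containing $I_K$. Since $\partial_tw=b\,\partial_sw$, its residual is $-\frac12\alpha\,\partial_s^2w$. The residual and its time derivative are $O(K^{-1})$, and $\nu(I_K)$ is bounded. Therefore
\begin{equation}\label{profile}
\res_\Gamma(w)=O(K^{-1}),\qquad \En_\Gamma(w_t)=\big(1+O(K^{-1})\big)\int\dot\chi(r)^2F(t-r)\,dr .
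\end{equation}
These estimates do not depend on how the segment and $p$ are extended.

\emph{Step 2: closing the loop.} After an integration by parts, (\ref{balance}) reads
\begin{equation}\label{close}
\Phi(p):=\oint\frac\alpha p\,ds-\frac12\oint\alpha'\log p\,ds=\oint\beta\,ds .
\end{equation}

Suppose first that the plant is not matched. Then $\Theta$ is continuous and not constant. We can therefore find distinct points $x_1,x_2$ off $I_K$, and directions $y_1,y_2$, with $\Theta(x_1,y_1)<\Theta(x_2,y_2)$. Take a loop that runs along $I_K$, then through $x_1$ in direction $y_1$, and then through $x_2$ in direction $y_2$. Such a loop exists for $n\geq2$, since finitely many disjoint smooth simple arcs do not disconnect $\Rn$. We have $\alpha'>0$ on some arc disjoint from $I_K$. Let $\zeta\geq0$ be a nonzero smooth function supported in that arc, and extend $p$ to any smooth positive function on the loop. Then $\Phi(pe^{r\zeta})$ is continuous in $r$ and tends to $\mp\infty$ as $r\to\pm\infty$. Some value of $r$ gives (\ref{close}).

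Otherwise the plant is matched and not reversible, and $n\geq3$. Now $\Phi(p)=\gamma\oint ds/p$, which takes every value above $\gamma\int_{I_K}ds/p$ as the extension of $p$ varies. It suffices to find a loop containing $I_K$ on which $\oint\omega$ exceeds this number. Let $\Gamma_0$ be a loop with $\oint_{\Gamma_0}\omega>0$, from Lemma \ref{lem:geo}(ii). Take a smooth immersed closed curve that runs along $I_K$, winds $N$ times around $\Gamma_0$, and returns. The integral of $\omega$ over it is $N\oint_{\Gamma_0}\omega+O(1)$, which is large for large $N$. Because $n\geq3$, general position provides an arbitrarily $C^1$-small perturbation that fixes $I_K$ and makes the curve embedded. This changes the integral arbitrarily little, so (\ref{close}) can again be met.

\emph{Step 3: conclusion.} Choose the support of $\chi$ so small that the integral in (\ref{profile}) is uniformly close to $F(t)$. Then take $K$ large and apply Proposition \ref{prop}. The resulting $J$ is finite on $[0,T_0]$, so all these horizons are stabilising.
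\end{proof}

\subsection{The Characterisation}

Two low-dimensional cases remain. In each of them we can still make the gap increase over some range of horizons.

\begin{theorem}\label{thm:iff}
Let $n\geq1$ and let the plant satisfy Assumption \ref{ass}. Then $J$ is nonincreasing for every regular cost pair if and only if the plant is matched and reversible. If either property fails, there are a regular cost pair and horizons $0<S<T$ with $J(S)<J(T)<\infty$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:rev}. Theorem \ref{thm:any}, with an increasing $F$, gives the last assertion except in the following two cases.

\emph{Case 1: $n=2$, matched and not reversible.} Take a loop with $j:=\gamma^{-1}\oint\beta\,ds>0$. Let $p(\sigma)$ be a smooth positive function on $\R/\mathbb Z$ whose integral is the length of the loop, and use $\sigma$ as a coordinate through $ds=p\,d\sigma$. Then $\oint ds/p=1$, so (\ref{balance}) holds. In this coordinate,
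$$
\G k=\frac{\gamma}{p^2}\big(\tfrac12k_{\sigma\sigma}+jk_\sigma\big),\qquad \En_\Gamma(k,l)=\frac1\gamma\int_0^1k_\sigma l_\sigma\,d\sigma .
$$
For $k=\sin2\pi\sigma$, integration by parts gives
$$
\En_\Gamma(k,\G k)=8\pi^3\int_0^1\sin2\pi\sigma\,\big(j\cos2\pi\sigma-\pi\sin2\pi\sigma\big)\,\frac{d\sigma}{p(\sigma)^2}.
$$
The integrand is positive for small $\sigma>0$. Adding a large bump to $p^{-2}$ there makes the integral positive. Multiplying $p$ by a constant then restores the required length without changing the sign.

Now let $w_t=e^{t\G}k$. Then $\res_\Gamma(w)=0$, and $\En_\Gamma(w_t)$ has derivative $2\En_\Gamma(k,\G k)>0$ at $t=0$. Proposition \ref{prop} gives the assertion.

\emph{Case 2: $n=1$ and not matched.} Here primes denote derivatives in $x$. The function $\alpha=a/D$ is not constant. For a confining $V$, the invariant density is proportional to $p/a$, where $p'/p=2(f-DV')/a$, and $\A k=\frac{a}{2p}(pk')'$. On a given compact interval, any smooth positive $p$ arises from some confining $V$. If $k\in C_c^\infty(\R)$ and $y=pk'$, then $\En(k,\A k)$ is a positive multiple of
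\begin{equation}\label{line}
-\int(y/\alpha)'\,y'\,\frac ap\,dx .
\end{equation}

Take disjoint compact intervals $I_0,I_1$ with $\alpha'\neq0$ on $I_0$. Choose $y\in C_c^\infty(\R)$ equal to $\sqrt\alpha$ on $I_0$ and to $-1$ on $I_1$. Then $(y/\alpha)'y'$ equals $-(\alpha')^2/(4\alpha^2)<0$ on $I_0$ and vanishes on $I_1$. On an interval containing the support of $y$, set $1/p=1+N_0\zeta_0+N_1\zeta_1$, where $\zeta_i\geq0$ is a nonzero smooth bump in $I_i$. For large $N_0$, both (\ref{line}) and $\int y(1+N_0\zeta_0)\,dx$ are positive. Choose $N_1>0$ so that $\int y/p\,dx=0$; this does not alter (\ref{line}).

The function $k(x)=\int_{-\infty}^xy/p$ now has compact support, and $\En(k,\A k)>0$. Since $P_tk$ is smooth up to $t=0$,
$$
\En(P_tk)\geq\En(k)+2\En(k,P_tk-k)=\En(k)+2t\,\En(k,\A k)+o(t).
$$
By continuity, $\En(P_Sk)<\En(P_Tk)$ for some $0<S<T$. Lemma \ref{lem:lin} completes the proof.
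\end{proof}

\section{Concluding Remarks}

Within the class of Assumption \ref{ass}, the matching condition of path integral control has a meaning for the closed loop. Together with reversibility, it is exactly what guarantees that a longer horizon is never worse, whatever the state costs. Under the hypotheses of Theorem \ref{thm:any}, no weaker guarantee of the form $J(T)-J_*\leq C\,(J(S)-J_*)$ holds for $S<T$, even if $C$ may depend on the plant and on both horizons.

Theorem \ref{thm:any} prescribes the shape of the gap but not its size. The constant $c$ is not controlled, and the absolute loss may be small. The costs we construct need not be convex or minimal at the origin, so a narrower class of costs could admit more monotone plants. For scalar plants, and for matched planar plants, we have characterised monotonicity without describing all possible curves.

Full actuation is used to confine the process to a curve, and nondegenerate noise is used in Lemma \ref{lem:res}. Underactuated plants would need a different construction. Finally, our results concern the exact controller. For the Monte Carlo controller of \cite{bb}, the benefit of a longer horizon would have to be weighed against its effect on the sampling error.

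\section*{Appendix: Proof of Lemma \ref{lem:lin}}

By (\ref{conf}), $(\ell,\phi)$ is a cost pair for large $\lambda$ and $c_0$. The function $v_T=c_0+V+\lambda T+\eta z^\eta_T$ solves (\ref{hjb}) precisely when
\begin{equation}\label{z}
\partial_Tz^\eta=\A z^\eta-\tfrac\eta2|\nabla z^\eta|_D^2,\qquad z^\eta_0=k .
\end{equation}
We construct a smooth solution satisfying
\begin{equation}\label{zb}
|z^\eta_T(x)|\leq\sup|k|,\qquad |\nabla z^\eta_T(x)|\leq C(1+|x|),
\end{equation}
with $C$ independent of $T$ and of $\eta\in(0,1]$.

We use the local gradient estimate of \cite[Chapter V, Section 3]{lsu}, in the following form. Let $z$ be a classical solution of $\partial_tz=\frac12\tr(a\nabla^2z)+B(x,\nabla z)$ for $|x|<1$ and $t\geq0$. Suppose that $a$ is uniformly elliptic and bounded in $C^1$, that $|B(x,q)|\leq C(1+|q|^2)$, that $z$ is bounded, and that its initial value is bounded in $C^2$. Then $|\nabla z|$ is bounded on $|x|\leq1/2$ by a constant that depends only on $n$ and these bounds.

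On each large ball, (\ref{z}) has a classical solution with zero lateral data \cite[Chapter V, Section 6]{lsu}. The maximum principle bounds it by $\sup|k|$. Given $x_0$ at distance at least $1$ from the boundary, put $\rho=1+|x_0|$ and rescale by $x=x_0+\xi/\rho$, $T=t/\rho^2$. The drift is divided by $\rho$, so it is bounded on $|\xi|<1$ uniformly in $x_0$. The second-order and quadratic terms keep their form. The local estimate thus gives $|\nabla z^\eta_T(x_0)|\leq C\rho$. Local linear parabolic estimates then bound all derivatives on compact subsets of $[0,\infty)\times\Rn$, uniformly in the ball and in $\eta$. A subsequential limit over increasing balls satisfies (\ref{z}) and (\ref{zb}). Hence the cost pair is regular.

The same bounds give compactness as $\eta\to0$. Every limit is a bounded smooth solution of $\partial_Tz=\A z$ with $z_0=k$, and so equals $P_Tk$ by It\^o's formula. Thus $\nabla z_T^\eta\to\nabla P_Tk$ locally uniformly in $(T,x)$, and $P_Tk$ is smooth and satisfies (\ref{zb}). Dominated convergence shows that $\En(P_Tk)$ is continuous in $T$.

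For any feedback $u$, the definition of $\ell$ gives
$$
\ell+\tfrac12|u|_R^2+LV+(hu)\cdot\nabla V=\lambda+\tfrac12\big|u+R^{-1}h^\top\nabla V\big|_R^2 .
$$
If $J[u]<\infty$, then $|x|^2$ and $|u|^2$ are integrable under the invariant law, so (\ref{inv}) applies to $V$. Integrating the identity shows that $J[u]\geq\lambda$, with equality for $u=-R^{-1}h^\top\nabla V$. Hence $J_*=\lambda$.

The closed-loop drift under $u^T$ is $f-D\nabla V-\eta D\nabla z_T^\eta$. By (\ref{conf}) and (\ref{zb}), its inner product with $x$ is at most $C-|x|^2$, for all $T$ and all small $\eta$. The Lyapunov function $|x|^4$ shows that $u^T$ is stabilising and that its invariant laws $\mu^\eta_T$ have uniformly bounded fourth moments. The identity above now gives
\begin{equation}\label{gap}
J(T)-J_*=\frac{\eta^2}{2}\int|\nabla z_T^\eta|_D^2\,d\mu_T^\eta .
\end{equation}

Let $\eta_i\to0$ and $T_i\to T$. The laws $\mu_{T_i}^{\eta_i}$ are tight, and every limit point annihilates $\A\varphi$ for all $\varphi\in C_c^\infty$. The martingale problem for $\A$ is well posed, so any probability measure with this property is invariant, by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{ek}. Therefore $\mu_{T_i}^{\eta_i}\to\mu$ weakly. The integrands in (\ref{gap}) converge locally uniformly and are bounded by $C(1+|x|^2)$. By the fourth-moment bound, the integrals converge to $\En(P_Tk)$. Since the sequences were arbitrary and the limit is continuous, the convergence is uniform on bounded sets of horizons. \qed

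\end{document}
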